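# Optimal Accuracy of Truncated Lanczos Bidiagonalization for Linear Discrete Ill-Posed Problems with an Application to the Modified CGME Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a large ill-posed problem $\min\|Ax-b\|$, the hybrid LSQR and hybrid CGME methods imitate the truncated SVD (TSVD) by discarding the singular values of the projected bidiagonal matrix that lie below a cutoff $\lambda$. This is usually justified by assuming that the retained Ritz values have converged. We show that no such assumption is needed. For all $A$, $b$ and $\lambda$, the iterate obtained from $N$ matrix-vector products lies within $5\varepsilon_N(\lambda)$ of the TSVD solution, where $\varepsilon_N(\lambda)$ is nonincreasing in $N$ and computable in $\mathcal O(N)$ flops. No procedure that uses the same products can guarantee an error below $\varepsilon_N(\lambda)/3$. The proof rests on a mean square form of the Chebyshev–Markov–Stieltjes inequalities. We also bound $\varepsilon_N(\lambda)$ in terms of the number of discarded Ritz values. For white noise of standard deviation $\eta$, singular values $\sigma_j=j^{-\alpha}$ with any $\alpha>0$, and any true solution, both methods attain the best mean square error of the TSVD up to a factor $1+\epsilon$ at every step after the first $\mathcal O(k_0^{\alpha/(1+\alpha)}\log(1/\eta))$, where $k_0$ is the best TSVD index. Finally, CGME, LSQR and Jia's modified CGME method are the members $d=0,1,2$ of one family. Under the standard Picard model, member $d$ has the full regularization, uniformly in the discretization, if and only if $\sum_j\sigma_j^{2d}<\infty$.

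## 1. Introduction and Preliminaries

We study the linear discrete ill-posed problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\qquad b=Ax_{true}+e\neq0, \tag{1.1}
$$
where $\|\cdot\|$ is the 2-norm, $x_{true}$ lies in the range of $A^T$, and $e$ is noise. The singular values of $A$ cluster at zero, so $A^\dagger b$ is dominated by the noise and regularization is necessary.

Let $\sigma_1^2\ge\dots\ge\sigma_m^2\ge0$ be the eigenvalues of $AA^T$, with orthonormal eigenvectors $u_j$. Put $b_j=u_j^Tb$ and, when $\sigma_j>0$, $v_j=A^Tu_j/\sigma_j$. The TSVD solution with cutoff $\lambda>0$ is
$$
x^{tsvd}(\lambda)=\sum_{\sigma_j>\lambda}\frac{b_j}{\sigma_j}\,v_j . \tag{1.2}
$$

Sections 2–5 make no further assumption on $A$ or $b$. In Section 6, $A$ has rank $n$ and $e$ is Gaussian with mean zero and covariance $\eta^2I$. The smallest mean square error of a TSVD solution is then
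$$
R_*=\min_{1\le k\le n}\Big(\sum_{j>k}(v_j^Tx_{true})^2+\eta^2\sum_{j\le k}\sigma_j^{-2}\Big), \tag{1.3}
$$
and $k_0$ denotes a minimizing index. The usual models [13, 17] are $\sigma_j\asymp\rho^{-j}$ with $\rho>1$ for severely ill-posed problems, and $\sigma_j\asymp j^{-\alpha}$ for moderately ($\alpha>1$) and mildly ($\alpha\le1$) ill-posed problems. They are often combined with the Picard model
$$
|v_j^Tx_{true}|=\sigma_j^{\beta},\qquad \beta>0. \tag{1.4}
$$
We allow every $\alpha>0$. Values $\alpha<1/2$ have been observed in imaging test problems [16].

When $A$ is large, (1.2) is too expensive to form, and one projects (1.1) onto Krylov subspaces by Lanczos bidiagonalization. LSQR, CGME and LSMR regularize by stopping early. Jia [16, 17] says that such a method has the *full regularization* if its best iterate is as accurate as the best TSVD solution. We take this to mean that its mean square error is at most $CR_*$, with $C$ independent of $m$, $n$ and $\eta$.

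Hybrid methods regularize the projected problem as well. They go back to O'Leary and Simmons [21] and Björck [2]. Hanke [12] studied the two versions considered here, and [4] is a recent survey. For Tikhonov regularization it does not matter whether one projects first or regularizes first. For the TSVD it does, and Kilmer and O'Leary [18] compare the two results under the hypothesis that the leading singular triplets are well approximated.

Jia's analysis [16, 17] likewise proceeds through the convergence of the Ritz values in natural order, which requires fast decay of the $\sigma_j$. In [17] he introduces the modified CGME (MCGME) method, which discards the smallest Ritz value of CGME; see also [23]. On the basis of low rank approximation bounds and experiments, he expects it to regularize as well as LSQR. For LSQR itself, Hucker and Reiß [15] prove minimax rates for interpolated iterates when $\alpha>1/2$, but they do not treat truncation.

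This leaves the following question. *How far is the truncated solution of the projected problem from the TSVD solution when the Ritz values have not converged, and when does it have the full regularization?* We answer it as follows.

1. At every step the distance is at most $5\varepsilon_N(\lambda)$, for a computable and nonincreasing quantity $\varepsilon_N(\lambda)$ (Theorem 4.1). Up to an absolute factor, this is the best guarantee that any procedure can derive from the products computed so far (Theorem 4.2).
2. Once a few Ritz values lie below $\lambda$, the distance is controlled by the SVD components of $b$ near $\lambda$. Only the number of these Ritz values matters (Theorem 5.1).
3. The hybrid methods have the full regularization with constant $1+\epsilon$ for every $x_{true}$, and they keep it at all later steps. For $\sigma_j=j^{-\alpha}$ and the model (1.4), this takes only $o(k_0)$ steps (Theorem 6.1).
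4. Under (1.4), MCGME has the full regularization for severely ill-posed problems and, for polynomial decay, exactly when $\alpha>1/4$. The corresponding threshold for LSQR is $1/2$ (Theorem 6.2).

The closest earlier bounds come from the literature on matrix functions. Van den Eshof et al. [5] bound the error of a Lanczos approximation to $\operatorname{sign}(M)v$ by a CG residual for $M^2$. Chen, Greenbaum, Musco and Musco [3] treat step functions and the TSVD filter through the Galerkin iterate for the system shifted by the cutoff; such bounds blow up when a Ritz value approaches the cutoff. The algorithms in [1, 8] replace the step by a smoothed one of prescribed width. Our bound involves the *minimal* residual of the shifted system and an absolute constant, and it needs no gap in the singular values or the Ritz values.

Section 2 describes the methods. Section 3 proves the basic interpolation inequality. Sections 4 and 5 establish the deterministic bounds, Section 6 treats white noise, and Section 7 concludes. We work in exact arithmetic throughout. We write $e_1$ for the first canonical basis vector, $\mathbb E$ for expectation, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

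## 2. The hybrid LSQR, hybrid CGME and MCGME algorithms

Starting from $\beta_1p_1=b$ and $q_0=0$, Lanczos bidiagonalization computes unit vectors $p_j,q_j$ and positive scalars $\alpha_j,\beta_j$ by
$$
\alpha_jq_j=A^Tp_j-\beta_jq_{j-1},\qquad \beta_{j+1}p_{j+1}=Aq_j-\alpha_jp_j .
$$
Let $P_k=(p_1,\dots,p_k)$ and $Q_k=(q_1,\dots,q_k)$. The projected matrices of LSQR and CGME are $B_k=P_{k+1}^TAQ_k$ and $\bar B_k=P_k^TAQ_k$, and their singular values are the Ritz values.

Write $B^\dagger_\lambda$ for the pseudoinverse of a matrix $B$ after its singular values in $[0,\lambda]$ have been set to zero. The hybrid LSQR and hybrid CGME iterates are
$$
x_{2k+1}(\lambda)=\beta_1Q_k(B_k)^\dagger_\lambda e_1,\qquad
x_{2k}(\lambda)=\beta_1Q_k(\bar B_k)^\dagger_\lambda e_1 . \tag{2.1}
$$

This numbering lets us treat the two methods together. Define
$$
H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\quad
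\hat b=\begin{pmatrix}b\\0\end{pmatrix},\quad
z_{2j-2}=\begin{pmatrix}p_j\\0\end{pmatrix},\quad
z_{2j-1}=\begin{pmatrix}0\\q_j\end{pmatrix},
$$
and $a_0=0$, $a_{2j-1}=\alpha_j$, $a_{2j}=\beta_{j+1}$. Then $Hz_j=a_jz_{j-1}+a_{j+1}z_{j+1}$, which is the symmetric Lanczos process for $H$ and $\hat b$. The first $N$ products with $A^T$ and $A$ are $Hz_0,\dots,Hz_{N-1}$. They determine $a_1,\dots,a_N$ and $z_0,\dots,z_N$.

Let $Z_N=(z_0,\dots,z_{N-1})$ and $T_N=Z_N^THZ_N$. This matrix is tridiagonal with zero diagonal. Its eigenvalues, which we call the *nodes*, are simple. They are the Ritz values and their negatives, together with $0$ when $N$ is odd.

The spectral measure of $H$ and $\hat b$ is
$$
\mu=\tfrac12\sum_{j=1}^m b_j^2\,(\delta_{\sigma_j}+\delta_{-\sigma_j}).
$$
The process terminates at $N=N^*$, the number of points in the support of $\mu$. At that step $x_N(\lambda)=x^{tsvd}(\lambda)$, and we keep this value for $N>N^*$.

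We use the following standard facts [7, 9]. The orthonormal polynomials of $\mu$ satisfy
$$
\phi_0=1/\beta_1,\qquad a_{j+1}\phi_{j+1}(s)=s\phi_j(s)-a_j\phi_{j-1}(s). \tag{2.2}
$$
For $N<N^*$ the nodes are the zeros of $\phi_N$, and the Christoffel function is
$$
\Lambda_N(t):=\min\{\|P\|_\mu^2:\ \deg P\le N,\ P(t)=1\}=\Big(\sum_{j=0}^N\phi_j(t)^2\Big)^{-1}. \tag{2.3}
$$
The spectral measure $\mu_N$ of $T_N$ and $\beta_1e_1$ is the Gauss rule, which has the same moments as $\mu$ up to degree $2N-1$. If $I_Nf$ denotes the polynomial of degree less than $N$ that interpolates $f$ at the nodes, then $\beta_1Z_Nf(T_N)e_1=(I_Nf)(H)\hat b$.

Let $f_\lambda(s)=1/s$ for $|s|>\lambda$ and $f_\lambda(s)=0$ otherwise. The vectors $f_\lambda(H)\hat b$ and $\beta_1Z_Nf_\lambda(T_N)e_1$ have zero upper blocks, and their lower blocks are (1.2) and (2.1). Hence
$$
\|x_N(\lambda)-x^{tsvd}(\lambda)\|=\|f_\lambda-I_Nf_\lambda\|_\mu . \tag{2.4}
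$$

Instead of fixing a cutoff, one may fix the number of discarded nodes. For $d\ge0$ and $N=d,d+2,\dots\le N^*$, let $x_N^{[d]}$ be the iterate obtained by discarding the $d$ nodes of smallest modulus, so that $x_d^{[d]}=0$. We call this *method $d$*. Its first three instances are
$$
x_{2k}^{[0]}=x_k^{cgme},\qquad x_{2k+1}^{[1]}=x_k^{lsqr},\qquad x_{2k+2}^{[2]}=x_k^{mcgme}.
$$
Method 3 is LSQR with its smallest Ritz value removed.

## 3. Interpolation of a step function at the nodes

In this section $\mu$ is any positive measure on $\mathbb R$ whose support is finite and has more than $N\ge1$ points. It need not be symmetric. Let $\theta_1,\dots,\theta_N$ be the zeros of $\phi_N$. For $t\in\mathbb R$ and $\gamma\ge0$ put
$$
h=s-t,\qquad g_\gamma(s)=\begin{cases}\exp(-\gamma h),&s>t,\\0,&s\le t.\end{cases}
$$
If $t$ is not a node, define $c_0=0$, $c_i=1/(\theta_i-t)$ for $i\ge1$, and
$$
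\Omega(s)=\prod_{i=1}^N(1-c_ih),\qquad L_i(s)=\frac{\Omega(s)}{1-c_ih},\quad i=0,1,\dots,N .
$$

The proof of the next lemma writes $1/\Omega$ as a two-sided Laplace transform. Graham and Vaaler [10] and Holt and Vaaler [14] used this device to interpolate step functions by entire functions.

**Lemma 3.1.** *If $t$ is not a node, then $r=g_\gamma-I_Ng_\gamma$ satisfies, for all real $s$,*
$$
|r(s)|\le|L_i(s)|,\quad i=0,1,\dots,N, \tag{3.1}
$$
$$
r(s)^2\sum_{i=1}^Nc_i^2h^2\le\Omega(s)^2 . \tag{3.2}
$$

*Proof.* Since $r$ is left continuous, we may assume that $s$ is neither $t$ nor a node. Let $\xi_1,\dots,\xi_N$ be independent exponential random variables with mean one, and set
$$
Y=\sum_{i=1}^Nc_i\xi_i,\qquad
\kappa(y)=\begin{cases}\operatorname{sign}(h)\exp(hy),&hy<0,\\0,&\text{otherwise.}\end{cases}
$$
Direct integration, for each of the four sign combinations of $h$ and $c_i$, gives
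$$
(1-c_ih)\,\mathbb E\,\kappa(c_i\xi_i-\gamma)=g_\gamma(s)-g_\gamma(\theta_i),\qquad i\ge1,\ \gamma\ge0. \tag{3.3}
$$

The Lagrange basis polynomials are $\ell_i=\ell_i(t)L_i$, $i\ge1$, and they sum to one. Therefore
$$
\prod_{i=1}^N(1-c_i\zeta)^{-1}=\sum_{i=1}^N\ell_i(t)(1-c_i\zeta)^{-1}.
$$
For imaginary $\zeta$ this is an identity between characteristic functions. So the law of $Y$ is the linear combination of the laws of the $c_i\xi_i$ with coefficients $\ell_i(t)$. By (3.3),
$$
\Omega(s)\,\mathbb E\,\kappa(Y-\gamma)=\sum_{i=1}^N\ell_i(s)\big(g_\gamma(s)-g_\gamma(\theta_i)\big)=r(s). \tag{3.4}
$$
Since $|\kappa|\le1$, this proves (3.1) for $i=0$.

The right-hand side of (3.3) has modulus at most one. Reversing the signs of $h$, $c_i$ and $\gamma$ only changes the sign of the left-hand side. Hence the left-hand side has modulus at most one for every real $\gamma$. Conditioning on the $\xi_j$ with $j\ne i$, we obtain $|(1-c_ih)\,\mathbb E\,\kappa(Y-\gamma)|\le1$, which proves (3.1) for $i\ge1$.

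Finally, the density of $Y$ is a convolution of log-concave densities and is therefore log-concave. A log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ [19, Lemma 5.5]. Here $V=\sum_ic_i^2$ and $\int|\kappa(y)|\,dy=1/|h|$. Thus $|\mathbb E\,\kappa(Y-\gamma)|\le V^{-1/2}/|h|$, and (3.2) follows from (3.4). ∎

The Chebyshev–Markov–Stieltjes inequalities [7] bound the *mean* of the interpolation error of a step function, which is the error of the Gauss rule, by the Christoffel function. The next theorem bounds its *mean square*.

**Theorem 3.2.** *For every real $t$ and every $\gamma\ge0$,*
$$
\|g_\gamma-I_Ng_\gamma\|_\mu^2\le6\,\Lambda_N(t). \tag{3.5}
$$

*Proof.* Both sides are right continuous in $t$, so we may assume that $t$ is not a node. For $i\ne j$, the product $L_iL_j$ is $\Omega$ times a polynomial of degree less than $N$. Hence $L_0,\dots,L_N$ form an orthogonal basis of the polynomials of degree at most $N$. Since $L_i(t)=1$, (2.3) gives $\Lambda_N(t)^{-1}=\sum_i\|L_i\|_\mu^{-2}$.

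The numbers $\pi_i=\Lambda_N(t)/\|L_i\|_\mu^2$ therefore sum to one. For a nonempty index set $S$, with $\pi(S)=\sum_{i\in S}\pi_i$, we have
$$
\Big\|\sum_{i\in S}\pi_iL_i\Big\|_\mu^2=\sum_{i\in S}\pi_i^2\|L_i\|_\mu^2=\pi(S)\,\Lambda_N(t). \tag{3.6}
$$

Let $r=g_\gamma-I_Ng_\gamma$. It vanishes at the nodes, so consider a point $s$ that is not a node. If $c_ih\le1$ for all $i\in S$, then the $L_i(s)$, $i\in S$, all have the sign of $\Omega(s)$. By (3.1),
$$
\pi(S)^2r(s)^2\le\Big(\sum_{i\in S}\pi_iL_i(s)\Big)^2 . \tag{3.7}
$$
If instead $c_ih>1$ for all $i\in S$, then $|1-c_ih|\le c_ih$. The Cauchy–Schwarz inequality and (3.2) give
$$
\pi(S)^2r(s)^2\le r(s)^2\sum_{i\in S}c_i^2h^2\sum_{i\in S}\frac{\pi_i^2}{c_i^2h^2}
\le\sum_{i\in S}\pi_i^2L_i(s)^2 . \tag{3.8}
$$

Choose a median $c$ of $c_0,\dots,c_N$ with respect to $\pi$. The sets $S_-=\{i:c_i\le c\}$ and $S_+=\{i:c_i\ge c\}$ then satisfy $\pi(S_\pm)\ge1/2$. Split the real line into three parts.

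- Where $ch\le1$ and $h\ge0$, (3.7) holds with $S=S_-$.
- Where $ch\le1$ and $h<0$, (3.7) holds with $S=S_+$.
- Where $ch>1$, (3.8) holds with $S=S_+$ if $c>0$, and with $S=S_-$ if $c<0$.

By (3.6), each part contributes at most $\Lambda_N(t)/\pi(S)\le2\Lambda_N(t)$ to $\|r\|_\mu^2$. ∎

*Remark 3.1.* For $N=1$ and $\gamma=0$, (3.5) holds with constant one. It is then Cantelli's inequality, which is sharp. We do not know the best constant for general $N$.

*Remark 3.2.* Theorem 3.2 applies to the Lanczos process for any symmetric matrix $M$ and starting vector $v$. By (2.3), $\Lambda_N(t)^{1/2}$ is the residual norm after $N$ steps of MINRES for $(M-tI)y=v$. A left continuous function $f$ of bounded variation is a constant plus an integral of step functions. The error of the Lanczos approximation to $f(M)v$ is therefore at most $\sqrt6\int\Lambda_N(t)^{1/2}\,|df(t)|$.

## 4. The accuracy of the hybrid iterates

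We return to the measure $\mu$ of Section 2. For $N<N^*$ define
$$
\varepsilon_N(\lambda)=\frac{\Lambda_N(\lambda)^{1/2}}{\lambda}
=\frac1\lambda\Big(\sum_{j=0}^N\phi_j(\lambda)^2\Big)^{-1/2}. \tag{4.1}
$$
This quantity is nonincreasing in $N$. By (2.2) it can be updated with a few flops per step.

**Theorem 4.1.** *For all $A$, $b$, $\lambda>0$ and $1\le N<N^*$,*
$$
\|x_N(\lambda)-x^{tsvd}(\lambda)\|\le2\sqrt6\,\varepsilon_N(\lambda)<5\,\varepsilon_N(\lambda). \tag{4.2}
$$

*Proof.* Let $f^+(s)=1/s$ for $s>\lambda$ and $f^+(s)=0$ otherwise. With $t=\lambda$,
$$
f^+=\int_0^\infty g_\gamma\exp(-\gamma\lambda)\,d\gamma . \tag{4.3}
$$
Minkowski's inequality and Theorem 3.2 give $\|f^+-I_Nf^+\|_\mu\le\sqrt6\,\varepsilon_N(\lambda)$. We have $f_\lambda(s)=f^+(s)-f^+(-s)$, and both $\mu$ and the nodes are symmetric about zero. Hence
$$
\|f_\lambda-I_Nf_\lambda\|_\mu\le2\|f^+-I_Nf^+\|_\mu , \tag{4.4}
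$$
and (2.4) completes the proof. ∎

Theorem 4.1 provides a rigorous stopping criterion for the bidiagonalization. Once $5\varepsilon_N(\lambda)$ is below a tolerance, the current iterate and all later ones are within that tolerance of the TSVD solution. This remains true when a Ritz value passes through the cutoff.

We next show that (4.2) is optimal for each individual run of the process.

**Theorem 4.2.** *Let $1\le N<N^*-2$ and $0<\lambda\le\|A\|$. For every $\hat x\in\mathbb R^n$ there is an $A'\in\mathbb R^{m\times n}$ with $\|A'\|\le3\|A\|$ such that the first $N$ products in the bidiagonalizations of $(A,b)$ and $(A',b)$ coincide, while the TSVD solution $x'$ of $(A',b)$ with cutoff $\lambda$ satisfies*
$$
\|\hat x-x'\|\ge\varepsilon_N(\lambda)/3 .
$$

*Proof.* For $t\ge\lambda$ close to $\lambda$, write $\phi_j=\phi_j(t)$ and
$$
K=\sum_{j=0}^N\phi_j^2,\qquad D=\sum_{j=0}^N(-1)^{N-j}\phi_j^2,\qquad \psi=t\phi_N-a_N\phi_{N-1}.
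$$
Multiplying (2.2) by $\phi_j$ and using induction gives $\psi\phi_N=tD$.

Let $T'$ be the symmetric tridiagonal matrix of order $N+3$ with zero diagonal and off-diagonal entries
$$
a_1,\ \dots,\ a_N,\ \ \psi/\sqrt K,\ \ t\sqrt{1-D/K}.
$$
A check of the last three rows shows that $T'\varphi=t\varphi$ for
$$
\varphi=\big(\phi_0,\dots,\phi_N,\sqrt K,\sqrt{K-D}\big)^T,\qquad\|\varphi\|^2\le4K .
$$

The matrix $Z_{N+3}T'Z_{N+3}^T$ has the block form of $H$, with some matrix $A_t$ in place of $A$. It agrees with $H$ on $z_0,\dots,z_{N-1}$. The entries of $T'$ have modulus at most $\sqrt2\max\{t,\|A\|\}$, so $\|A_t\|\le3\|A\|$ for $t$ close to $\lambda$.

The two blocks of $\sqrt2\,Z_{N+3}\varphi/\|\varphi\|$ are unit left and right singular vectors $u(t),v(t)$ of $A_t$ for the singular value $t$. They depend continuously on $t$, and
$$
u(t)^Tb=\sqrt2/\|\varphi\|\ge(\Lambda_N(t)/2)^{1/2}.
$$

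Let $x(t)$ be the TSVD solution of $(A_t,b)$ with cutoff $\lambda$. Then $v(\lambda)^Tx(\lambda)=0$, whereas $v(t)^Tx(t)=u(t)^Tb/t$ for $t>\lambda$. Therefore
$$
\liminf_{t\downarrow\lambda}\|x(t)-x(\lambda)\|\ge\varepsilon_N(\lambda)/\sqrt2>\tfrac23\,\varepsilon_N(\lambda).
$$
For $t>\lambda$ sufficiently close to $\lambda$, one of $A_t$ and $A_\lambda$ has the required property. ∎

Thus no way of processing the computed vectors and scalars, linear or nonlinear, improves the guarantee of plain truncation by more than a factor of 15.

Lemma 3.1 also yields a bound that involves only the two nodes next to the cutoff.

**Theorem 4.3.** *Let $N<N^*$, let $0\le\theta_-<\theta_+$ be consecutive nodes, and let $\theta_-<\lambda<\theta_+$. There is a $t\in(\theta_-,\theta_+)$ such that*
$$
\|x_N(\lambda)-x^{tsvd}(t)\|^2\le4\sum_{\theta_-<\sigma_j<\theta_+}\frac{b_j^2}{\sigma_j^2}. \tag{4.5}
$$
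*Consequently,*
$$
\|x_N(\lambda)-x_{true}\|\le3\Big(\sum_{0<\sigma_j<\theta_+}(v_j^Tx_{true})^2\Big)^{1/2}
+3\Big(\sum_{\sigma_j>\theta_-}\frac{(u_j^Te)^2}{\sigma_j^2}\Big)^{1/2}. \tag{4.6}
$$

*Proof.* Let $\ell_\pm$ be the Lagrange basis polynomials for $\theta_\pm$. Their product is positive on $(\theta_-,\theta_+)$, is nonpositive elsewhere, and has $\mu$-integral zero. Let $t$ maximize $s^2\ell_-(s)\ell_+(s)$ on this interval. Then $x_N(t)=x_N(\lambda)$, and the polynomials $L_\pm=\ell_\pm/\ell_\pm(t)$ satisfy $L_-L_+\le t^2/s^2$ on the interval.

Form $f^+$ with cutoff $t$. By (3.1) and (4.3), $|f^+-I_Nf^+|\le|L_\pm|/t$. Hence
$$
\|f^+-I_Nf^+\|_\mu^2\le\frac1{t^2}\int|L_-L_+|\,d\mu
=\frac2{t^2}\int_{(\theta_-,\theta_+)}L_-L_+\,d\mu
\le2\int_{(\theta_-,\theta_+)}\frac{d\mu}{s^2}.
$$
Now (2.4) and (4.4) give (4.5), and the triangle inequality gives (4.6). ∎

As for the TSVD, the bound (4.6) does not involve the noise below the discarded node $\theta_-$ or the solution components above the retained node $\theta_+$.

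## 5. The effect of the discarded Ritz values

Let $\nu_N(\lambda)$ be the number of eigenvalues of $T_N$ in $[-\lambda,\lambda]$, with $\nu_0=0$. If $l$ Ritz values are at most $\lambda$, then $\nu_N=2l$ for even $N$ and $\nu_N=2l+1$ for odd $N$. Cauchy's interlacing theorem for the nested matrices $\bar B_k\bar B_k^T$ and $B_k^TB_k$ shows that
$$
\nu_{N+2}(\lambda)-\nu_N(\lambda)\in\{0,2\}. \tag{5.1}
$$

For an integer $d\ge1$ define
$$
\omega(y)=y\exp(1-y),\qquad
\Delta_d(\lambda)=\frac1\lambda\Big(\sum_{j=1}^m\omega(\sigma_j^2/\lambda^2)^d\,b_j^2\Big)^{1/2}. \tag{5.2}
$$
The function $\omega^d$ has its maximum value one at $y=1$, where its peak has width of order $d^{-1/2}$. It vanishes to order $d$ at zero and decays exponentially at infinity.

**Theorem 5.1.** *Let $d\ge1$ and $M\le N^*$, and suppose that $\nu_M(\lambda)\ge d+2$. Then $\varepsilon_{M-2}(\lambda)\le\Delta_d(\lambda)$, and hence*
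$$
\|x_N(\lambda)-x^{tsvd}(\lambda)\|\le5\,\Delta_d(\lambda)\qquad\text{for all }N\ge M-2 . \tag{5.3}
$$

The proof uses a one-sided polynomial with double zeros at quadrature nodes, as in the arguments of Markov and Stieltjes [7] and in Nemirovskii's analysis of CG [20].

*Proof.* We scale $A$ so that $\lambda=1$. Since $\omega\le1$, we may increase $d$ until $\nu_M=d+2$. By (5.1) there is an $N\le M-2$ with $\nu_N=d$ and $\nu_{N+2}=d+2$. As $\Lambda_{M-2}\le\Lambda_N$, it suffices to prove
$$
\Lambda_N(1)\le\int\omega(s^2)^d\,d\mu(s). \tag{5.4}
$$

*Step 1: a quadrature rule with nodes $\pm1$.* Let $T(\tau)$ be $T_{N+2}$ with its last off-diagonal entry $a_{N+1}$ replaced by $\tau\ge a_{N+1}$. If $\chi_j$ is the characteristic polynomial of $T_j$, that of $T(\tau)$ is $\chi(s)=s\chi_{N+1}(s)-\tau^2\chi_N(s)$. As $\tau\to\infty$, two eigenvalues tend to $\pm\infty$ and the others tend to those of $T_N$.

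The $(d+1)$-st smallest modulus of an eigenvalue of $T(\tau)$ is therefore at most one for $\tau=a_{N+1}$ and greater than one for large $\tau$. Fix $\tau$ so that it equals one. The spectrum is simple and symmetric, and $d\equiv N\pmod2$. So $\pm1$ are eigenvalues of $T(\tau)$, and exactly $d$ eigenvalues lie in $(-1,1)$.

Let $\tilde\mu$ be the spectral measure of $T(\tau)$ and $\beta_1e_1$. Its moments agree with those of $\mu$ up to degree $2N+1$. Its moment of degree $2N+2$ exceeds that of $\mu$ by $\beta_1^2a_1^2\cdots a_N^2(\tau^2-a_{N+1}^2)\ge0$. Thus, for every polynomial $\Psi$ of degree at most $N+1$ whose coefficient of $y^{N+1}$ is nonpositive,
$$
\int\Psi(s^2)\,d\tilde\mu\le\int\Psi(s^2)\,d\mu . \tag{5.5}
$$

An eigenvector for the eigenvalue $1$ has the form $\varphi=(\phi_0(1),\dots,\phi_N(1),*)^T$. Changing the sign of every second entry gives an eigenvector for $-1$, which is orthogonal to $\varphi$. So the entries of each parity carry half of $\|\varphi\|^2$. Using the parity of $N$, we find $\|\varphi\|^2\le2/\Lambda_N(1)$. Consequently,
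$$
\tilde\mu(\{-1,1\})=2/\|\varphi\|^2\ge\Lambda_N(1). \tag{5.6}
$$

*Step 2: a polynomial that isolates these nodes.* In the variable $y=s^2$, the function $G(y)=\big(\chi(s)/(s^2-1)\big)^2$ is a polynomial of degree $N$ that is nonnegative on $[0,\infty)$. Its zeros are the squares of the other eigenvalues of $T(\tau)$. The positive zeros are double, and exactly $d$ zeros, counted with multiplicity, lie in $[0,1)$.

Let $1-g_-$ and $1+g_+$ be the zeros nearest to $1$ on either side, with $g_+=\infty$ if no zero exceeds $1$. For real $c$, let $c'$ be the point of $[-1/g_+,1/g_-]$ nearest to $c$. With $h=y-1$, define
$$
\Psi(y)=\frac{G(y)}{G(1)}\cdot\frac{y\,(1+ch)(1+c'h)}{(1+h/g_-)(1-h/g_+)} .
$$
This is a polynomial with only real zeros, and $\Psi(1)=1$. It vanishes at every zero of $G$ and has at least $d$ zeros in $[0,1)$.

The map $c\mapsto c+c'$ is onto $\mathbb R$, so we can choose $c$ with $\Psi'(1)=0$. If $g_+=\infty$, then $G'(1)/G(1)\ge1/g_-$, which forces $c<0=c'$. In every case, therefore, $\deg\Psi\le N+1$.

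The set $\mathcal I=\{y\ge0:\Psi(y)>0\}$ is a bounded interval, given by
$$
\begin{aligned}
-g_-<h<-1/c\quad&\text{if }c<-1/g_+,\\
-g_-<h<g_+\quad&\text{if }-1/g_+\le c\le1/g_-,\\
-1/c<h<g_+\quad&\text{if }c>1/g_- .
\end{aligned}
$$
In particular, the leading coefficient of $\Psi$ is negative. By (5.5) and (5.6),
$$
\Lambda_N(1)\le\tilde\mu(\{-1,1\})=\int\Psi(s^2)\,d\tilde\mu\le\int\Psi(s^2)\,d\mu . \tag{5.7}
$$

*Step 3: a bound for $\Psi$.* Write $\Psi=\prod_i(1+\zeta_ih)$. Since $\Psi'(1)=0$, we have $\sum_i\zeta_i=0$, and so
$$
\Psi=\prod_i(1+\zeta_ih)\exp(-\zeta_ih)=\prod_i\omega(1+\zeta_ih).
$$
On $\mathcal I$ every factor lies in $(0,1]$. A zero in $[0,1)$ corresponds to $\zeta_i\ge1$, and then $\omega(1+\zeta_ih)\le\omega(1+h)$ because $\omega$ is unimodal with its peak at one. Hence $\Psi\le\omega^d$ on $\mathcal I$, and thus on all of $[0,\infty)$. With (5.7) this proves (5.4). Theorem 4.1 then gives (5.3). ∎

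The bound (5.3) starts at $M-2$, one bidiagonalization step before the count reaches $d+2$. This allows us to treat the methods that discard a fixed number of nodes.

**Corollary 5.2.** *Let $d\ge1$, and suppose that $[-\lambda,\lambda]$ contains at least $d+3$ points of the support of $\mu$. Let $N$ be the last index at which all the Ritz values retained by method $d$ exceed $\lambda$. Then*
$$
\|x_N^{[d]}-x^{tsvd}(\lambda)\|\le5\,\Delta_d(\lambda).
$$

*Proof.* We have $\nu_{N^*}\ge d+3$ and, by interlacing, $\nu_{N^*-1}\ge d+2$. One of these two indices has the parity of $d$. By (5.1), $\nu_N=d$ and $\nu_{N+2}=d+2$. Thus $x_N^{[d]}=x_N(\lambda)$, and Theorem 5.1 applies with $M=N+2$. ∎

## 6. The regularization of the hybrid methods and MCGME

From now on $A$ has rank $n$ and $e$ is Gaussian white noise. The first result does not use the Picard model. The conditions $\sigma_1=1$ and $\|x_{true}\|\le1$ in it only fix the scale.

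**Theorem 6.1.** *Let $\|x_{true}\|\le1$, $0<\eta\le1/2$ and $\epsilon>0$. Suppose that $\sigma_j=j^{-\alpha}$ with $\alpha>0$, or that $\sigma_j=\rho^{1-j}$ with $\rho>1$, for $j\le n$. There is a nonrandom cutoff $\lambda$ such that*
$$
\mathbb E\sup_{N\ge N_0}\|x_N(\lambda)-x_{true}\|^2\le(1+\epsilon)R_* , \tag{6.1}
$$
*where, in the two cases respectively,*
$$
N_0=C\,k_0^{\alpha/(1+\alpha)}\log(1/\eta)\qquad\text{and}\qquad N_0=2k_0+C\log(1/\eta).
$$
*The constant $C$ depends only on $\epsilon$ and on $\alpha$ or $\rho$.*

*Proof.* Below, $c$ denotes constants that depend only on $\alpha$ or $\rho$. Fix $\delta\in(0,1/2)$. From (1.3),
$$
\eta^2\le\eta^2/\sigma_{k_0}^2\le R_*\le1+\eta^2\le2. \tag{6.2}
$$
We will find $\lambda$ and $N_0$ such that
$$
\mathbb E\|x^{tsvd}(\lambda)-x_{true}\|^2\le(1+c\delta)R_*,\qquad
\mathbb E\sup_{N\ge N_0}\|x_N(\lambda)-x^{tsvd}(\lambda)\|^2\le c\delta^2R_* . \tag{6.3}
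$$
For small $\delta$, (6.1) then follows from Minkowski's inequality.

Suppose first that $\sigma_j=j^{-\alpha}$. The interval $\mathcal I=[(1-\delta)\sigma_{k_0},\sigma_{k_0})$ contains at most $c\delta k_0$ singular values, and $R_*\ge\eta^2k_0^{2\alpha+1}/(2\alpha+1)$. Hence
$$
\eta^2\sum_{\sigma_j\in\mathcal I}\sigma_j^{-2}\le c\delta R_*,\qquad
\sum_{\sigma_j\in\mathcal I}\mathbb E\,b_j^2/\sigma_j^2\le cR_* .
$$
The first inequality gives the first part of (6.3) for every $\lambda\in\mathcal I$.

Divide $\mathcal I$ into $\lceil\delta^{-2}\rceil$ intervals of equal length $2g$. One of them, $\mathcal I'$, satisfies
$$
\sum_{\sigma_j\in\mathcal I'}\mathbb E\,b_j^2/\sigma_j^2\le c\delta^2R_* . \tag{6.4}
$$
Let $\lambda$ be its midpoint.

We estimate $\Lambda_N(\lambda)$ with a polynomial that annihilates the largest singular values and contains a Chebyshev factor. This construction is familiar from iteration bounds for CG [11, 22]. Put $J=\lfloor k_0^{\alpha/(1+\alpha)}/2\rfloor$ and $D=\sigma_{J+1}$. Then
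$$
\lambda<D\le2^\alpha k_0^{\alpha/(1+\alpha)}\sigma_{k_0},\qquad
\sum_{j\le J}\lambda^2/\sigma_j^2\le J^{2\alpha+1}k_0^{-2\alpha}\le\tfrac12 . \tag{6.5}
$$
Let $d$ be the least integer with $2\alpha d>1$, let $C_l$ be the Chebyshev polynomial of degree $l$, and define
$$
P(s)=\Big(\frac s\lambda\Big)^d\ \prod_{j\le J}\frac{\sigma_j^2-s^2}{\sigma_j^2-\lambda^2}\ \cdot\
\frac{C_l\big(1+(g^2-(s-\lambda)^2)/(2D^2)\big)}{C_l\big(1+g^2/(2D^2)\big)} .
$$

We have $P(\lambda)=1$ and $P(\pm\sigma_j)=0$ for $j\le J$. On $[-D,D]$, the product over $j$ has modulus at most two by (6.5). The Chebyshev quotient has modulus at most one there, and at most $2\exp(-lg/(2D))$ when $|s-\lambda|\ge g$. By (6.4),
$$
\lambda^{-2}\,\mathbb E\|P\|_\mu^2\le c\delta^2R_*+16\exp(-lg/D)\,\lambda^{-2d-2}\sum_j\sigma_j^{2d}\,\mathbb E\,b_j^2 .
$$
The last sum is at most $c$, and $\lambda\ge\eta/3$ by (6.2). So the last term is at most $\delta^2\eta^2\le\delta^2R_*$ for $l=\lceil c(D/g)\log(1/(\delta\eta))\rceil$.

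By (2.3) and Theorem 4.1, the second part of (6.3) holds with $N_0=\deg P=d+2J+2l$. By (6.5), this degree has the stated size.

Now suppose that $\sigma_j=\rho^{1-j}$, and take $\lambda=\rho^{-1/2}\sigma_{k_0}$. The first part of (6.3) is clear. Exactly $2k_0$ eigenvalues of $H$ lie outside $[-\lambda,\lambda]$, so interlacing gives $\nu_M(\lambda)\ge M-2k_0$. Thus (5.3) holds for $N\ge2k_0+d+2$; if the process has terminated earlier, it holds trivially.

No ratio $\sigma_j^2/\lambda^2$ lies in $(1/\rho,\rho)$. With $\omega_0=\max\{\omega(\rho),\omega(1/\rho)\}<1$ and $\omega(y)\le3y$, we obtain
$$
\mathbb E\,\Delta_d(\lambda)^2\le3\,\omega_0^{d-1}\lambda^{-4}\sum_j\sigma_j^2\,\mathbb E\,b_j^2\le c\,\omega_0^{d-1}\eta^{-4}.
$$
This is at most $\delta^2R_*$ for $d=\lceil c\log(1/(\delta\eta))\rceil$. ∎

*Remark 6.1.* If $\sigma_j=j^{-\alpha}$, (1.4) holds and $1<k_0<n$, then $\log(1/\eta)\asymp\log k_0$. Hence $N_0=o(k_0)$ as $k_0\to\infty$. The accuracy of the best TSVD solution is reached while the projected matrix has far fewer than $k_0$ singular values. So convergence of the Ritz values to $\sigma_1,\dots,\sigma_{k_0}$ is not needed.

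We finally determine exactly when method $d$ has the full regularization. Fix a strictly decreasing infinite sequence with $\sigma_j\asymp\rho^{-j}$ or $\sigma_j\asymp j^{-\alpha}$, and fix $\beta>0$ with $\sum_{j=1}^\infty\sigma_j^{2\beta}<\infty$. The latter is the discrete Picard condition.

Consider all problems (1.1) whose positive singular values are the first $n$ terms of this sequence and which satisfy (1.4) and
$$
\sigma_{n-d}\le\eta^{1/(1+\beta)}<\sigma_1 . \tag{6.6}
$$
Condition (6.6) says that the first component is above the noise level and the last $d+1$ components are not.

**Theorem 6.2.** *Let $d\ge0$. There is a constant $C$, independent of $m$, $n$ and $\eta$, such that*
$$
\mathbb E\min_N\|x_N^{[d]}-x_{true}\|^2\le CR_* \tag{6.7}
$$
*for all these problems if and only if $\sum_{j=1}^\infty\sigma_j^{2d}<\infty$.*

*Proof.* Put $\lambda=\eta^{1/(1+\beta)}$ and $y_j=\sigma_j^2/\lambda^2$. By (1.4), the minimum in (1.3) is attained by $x^{tsvd}(\lambda)$. So we may take $k_0=\#\{j:y_j>1\}$, and
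$$
R_*=\sum_{j\le n}\min\{\sigma_j^{2\beta},\eta^2/\sigma_j^2\}
=\frac{\eta^2}{\lambda^2}\sum_{j\le n}\min\{y_j^\beta,y_j^{-1}\}. \tag{6.8}
$$

Suppose that the series converges, so that $d\ge1$. Almost surely all the $b_j$ are nonzero. By (6.6), the interval $[-\lambda,\lambda]$ then contains at least $2d+2\ge d+3$ points of the support of $\mu$. By Corollary 5.2, it suffices to show that
$$
\mathbb E\,\Delta_d(\lambda)^2=\frac{\eta^2}{\lambda^2}\sum_{j\le n}\omega(y_j)^d\,(y_j^{1+\beta}+1)\le CR_* .
$$

We have $\omega(y)^dy^{1+\beta}\le C\min\{y^\beta,y^{-1}\}$ and $\omega(y)^d\le C\min\{y^d,y^{-1}\}$ for all $y>0$. In view of (6.8), it remains to check that
$$
\sum_{j>k_0}y_j^d\le C\sum_{j\le k_0}y_j^{-1}.
$$
For polynomial decay, $y_j\asymp(k_0/j)^{2\alpha}$ and $2\alpha d>1$. The left sum is then $\mathcal O(k_0)$, and the right sum is of exact order $k_0$. For geometric decay, $y_j\asymp\rho^{2(k_0-j)}$. The left sum is then bounded above, and the right sum is bounded away from zero. This proves (6.7).

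Suppose now that the series diverges. Let $N\ge d+2$, and let $P$ be the monic polynomial of degree $d$ whose zeros are the discarded nodes. These are symmetric about zero, so $P^2$ is even and $|P(\theta)|\le|\theta|^d$ at every retained node $\theta$. The Gauss rule is exact for $P^2$, and $\|x_N^{[d]}\|^2$ is the integral of $s^{-2}$ with respect to $\mu_N$ over the retained nodes. Therefore
$$
\sigma_1^{2d+2}\|x_N^{[d]}\|^2\ge\int P^2\,d\mu_N=\int P^2\,d\mu\ge F_n:=\min_{Q}\sum_{j\le n}Q(\sigma_j)^2b_j^2, \tag{6.9}
$$
where $Q$ ranges over the monic polynomials of degree $d$.

Fix $\eta$, take $m=n\to\infty$, and realize the $b_j$ as one infinite sequence of independent Gaussian variables. Each event $|b_j|\ge\eta/2$ has probability at least $1/2$. By Kolmogorov's three-series theorem, $\sum_j\sigma_j^{2d}b_j^2=\infty$ almost surely.

On this event the nondecreasing sequence $F_n$ tends to infinity. Otherwise, divide the minimizers in (6.9) by the norms of their coefficient vectors, which are at least one, and pass to a convergent subsequence. The limit is a nonzero polynomial $Q$ of degree at most $d$ with $\sum_jQ(\sigma_j)^2b_j^2<\infty$. This is impossible, because $|Q(s)|\ge cs^d$ for some $c>0$ and all small $s>0$.

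Thus the norms of all iterates other than $x_d^{[d]}=0$ tend to infinity, uniformly in $N$. The left-hand side of (6.7) therefore tends to $\sum_{j=1}^\infty\sigma_j^{2\beta}>0$ for each fixed $\eta$. On the other hand, (6.8) and dominated convergence show that $\sup_nR_*\to0$ as $\eta\to0$. Hence no constant $C$ exists. ∎

The first four cases of Theorem 6.2 are as follows.

| Method | $d$ | Full regularization for $\sigma_j\asymp\rho^{-j}$ | Full regularization for $\sigma_j\asymp j^{-\alpha}$ |
|---|---|---|---|
| CGME | 0 | no | no |
| LSQR | 1 | yes | if and only if $\alpha>1/2$ |
| MCGME | 2 | yes | if and only if $\alpha>1/4$ |
| LSQR without its smallest Ritz value | 3 | yes | if and only if $\alpha>1/6$ |

*Remark 6.2.* Theorem 6.2 confirms Jia's expectation for MCGME on the three classes of problems in [17], where $\alpha>1/2$ is assumed. For $1/4<\alpha\le1/2$, MCGME has the full regularization and LSQR does not. Neither does LSMR. The norms of its iterates increase monotonically [6], so each nonzero iterate has norm at least $\|A^Tb\|/\sigma_1^2$, and the second half of the proof applies.

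*Remark 6.3.* The negative statements concern uniformity in the discretization. They are obtained by letting $n\to\infty$ with $\eta$ fixed, in which case $\|e\|$ is unbounded. They do not exclude comparable accuracy of the methods on a problem of fixed size.

## 7. Conclusions

We have shown that truncating the projected problem of LSQR or CGME approximates the TSVD solution within $5\varepsilon_N(\lambda)$, for every matrix, right-hand side, cutoff and step. The bound is computable and monotone. Up to an absolute factor, it is the best guarantee available from the products that have been formed. It follows from a mean square analogue of the Chebyshev–Markov–Stieltjes inequalities, which also applies to spectral projections and other matrix functions.

The number of discarded Ritz values controls this bound, regardless of whether the retained ones have converged. As a result, the hybrid methods reach the best TSVD accuracy up to a factor $1+\epsilon$ and do not lose it at later steps. The methods that discard $d$ nodes, among them MCGME, have the full regularization exactly when $\sum_j\sigma_j^{2d}$ is finite.

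The cutoffs in Section 6 are chosen with knowledge of the problem, as is the benchmark index $k_0$. Theorems 4.1 and 5.1 hold for all cutoffs simultaneously, so they also apply to a cutoff chosen from the data, but we have not analyzed a particular selection rule. The best constant in Theorem 3.2 and the effect of rounding errors remain open.
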